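# Drawing the Line: A Short Proof of the Characterization of Safer Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pease and Whitmeyer call one action *safer* than another if a preference for it, at any belief, survives every increase in risk aversion. When neither action dominates the other, they show that safety is equivalent to each of three properties: a family of payoff inequalities, single-crossing of the induced distributions at every belief, and a stochastic dominance condition. I give a short, self-contained proof of the full equivalence. It covers bounded measurable actions on any measurable state space, which includes their setting. Subtracting one straight line from a concave function yields a state-by-state inequality that carries the payoff inequalities to the other three properties. The converses use two states at a time.

***Keywords:*** Comparative Risk Aversion; Safer Actions; Single-Crossing; Stochastic Dominance

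***JEL Classification:*** D81

## 1 Introduction

Risk aversion favors some actions over others. When probabilities are known, a classical theory identifies such actions by comparing the distributions of their payoffs. Pease and Whitmeyer (2023), henceforth PW, ask what can be said when the probabilities are left unspecified. They call $a$ *safer* than $b$ if a decision-maker (DM) who prefers $a$ to $b$ still does so after becoming more risk averse, whatever she believes. Their main theorem characterizes this relation through payoffs, through single-crossing, and through stochastic dominance.

Their proof, the only one I know of the whole theorem, uses different tools for different implications. They settle the two-state case with the three-chord lemma and a case-by-case construction of kinked transformations, and extend it with the Krein–Milman theorem. A separate study of the distribution functions gives single-crossing. The remaining links rely on the classical theorem that single-crossing preserves preference and on three theorems about stochastic orders. The Krein–Milman step can be bypassed by going through single-crossing, but those four imported theorems remain.

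This paper replaces these tools with one observation. The payoff inequalities single out two prizes, $p\le q$. Take the concave transformation and subtract its chord between the utilities of these prizes. The resulting function ranks $a$ weakly above $b$ *in every state*. Taking expectations gives safety, a linear utility gives stochastic dominance, and a step utility gives single-crossing. The argument needs no extreme points, no integration by parts, and no theorem about stochastic orders. From convex analysis it uses only the definition of concavity and the existence of a supporting line.

### 1.1 Related Work

The theorem is PW's (their Theorem 3.1), and my contribution is the proof. Two ingredients also come from their paper. They test safety at a two-state indifference belief, where they observe that second-order dominance amounts to nested supports; Lemma A.1 implements that idea with a single test function. The numbers $p$ and $q$ appear as bounds in the proof of their Lemma A.2, though not as the ends of a chord.

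The link between single-crossing and risk aversion goes back to Karlin and Novikoff (1963), Hammond (1974), Lambert and Hey (1979), and Jewitt (1987). Shaked and Shanthikumar (2007) is PW's source on stochastic orders. Subtracting a well-chosen line from a concave function is a standard device in this literature, and my step utility is in the spirit of the converse results in Jewitt (1989). The difference here is that the line is located from the payoffs, so the same line serves every belief.

Proving an implication between expectations by a pointwise inequality with a multiplier is the method of the diffidence theorem (Gollier and Kimball, 2018). It is also close to the aggregation theorem of Quah and Strulovici (2012), which PW and Curello, Sinander, and Whitmeyer (2025) relate to risk aversion; see §3.2. Finally, moving one action toward another by mixing payoffs, as I do to obtain stochastic dominance, is central to Pease and Whitmeyer (2024).

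## 2 Model

Let $\Theta$ be a measurable space of states and $\Delta$ the set of probability measures on it, called *beliefs*. An *action* is a bounded measurable map $\theta\mapsto a_\theta\in\mathbb R$. PW work with continuous actions on a compact metrizable space, a special case. Fix actions $a$ and $b$, and put
$$\mathcal A:=\{\theta: a_\theta>b_\theta\},\qquad \mathcal B:=\{\theta: a_\theta<b_\theta\}.$$
As in PW, neither action dominates the other, so both sets are nonempty.

A *utility* is a continuous, strictly increasing $u:\mathbb R\to\mathbb R$. In any composition $\phi\circ u$, the concave function $\phi$ is defined on an open interval containing the range of $u$. Every expectation below is of a bounded function.

**Definition 2.1.** Write $a\succeq_S b$ ($a$ is *safer* than $b$) if
$$\mathbb E_\mu u(a_\theta)\ge \mathbb E_\mu u(b_\theta)\quad\Longrightarrow\quad \mathbb E_\mu \phi(u(a_\theta))\ge \mathbb E_\mu \phi(u(b_\theta))$$
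for every belief $\mu$, utility $u$, and strictly increasing concave $\phi$.

### 2.1 Single-Crossing and Stochastic Dominance

Under a belief $\mu$, the actions become lotteries $X_a^\mu$ and $X_b^\mu$, with distribution functions $F_a^\mu$ and $F_b^\mu$. When the belief is clear, I write
$$D:=F_a^\mu-F_b^\mu .$$

**Definition 2.2.** Write $F_a^\mu\succeq_{sc}F_b^\mu$ (*single-crossing from below*) if, for some $\bar v\in\mathbb R$, we have $D\le 0$ on $(-\infty,\bar v)$ and $D\ge0$ on $[\bar v,\infty)$.

For bounded lotteries, $X$ *FOSD* $Y$ (first-order dominance) if $\mathbb E f(X)\ge\mathbb E f(Y)$ for every nondecreasing $f:\mathbb R\to\mathbb R$. Likewise, $X$ *SOSD* $Y$ (second-order dominance) if this holds for every concave $f$. Some authors test SOSD only on increasing concave functions. The proof covers that convention too, since it establishes the stronger form and uses only the weaker.

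## 3 Main Result

**Theorem 3.1 (Pease and Whitmeyer).** *For bounded measurable actions $a$ and $b$ with $\mathcal A$ and $\mathcal B$ nonempty, these four properties are equivalent.*

1. *$a\succeq_S b$.*
2. *$a_\theta\le b_{\theta'}$ and $b_\theta\le a_{\theta'}$ whenever $\theta\in\mathcal A$ and $\theta'\in\mathcal B$.*
3. *$F_a^\mu\succeq_{sc}F_b^\mu$ at every belief $\mu$.*
4. *At every belief with $\mathbb E_\mu a_\theta\ge\mathbb E_\mu b_\theta$, some lottery $\widetilde X$ satisfies $X_a^\mu$ FOSD $\widetilde X$ and $\widetilde X$ SOSD $X_b^\mu$. At every belief with $\mathbb E_\mu a_\theta=\mathbb E_\mu b_\theta$, $X_a^\mu$ SOSD $X_b^\mu$.*

All three consequences of Property 2 come from one inequality.

**Lemma 3.2.** *Assume Property 2. Let $u:\mathbb R\to\mathbb R$ be any nondecreasing function and let $\phi$ be concave. There is a number $\lambda$, nonnegative if $\phi$ is increasing, such that*
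$$\phi(u(x))-\phi(u(b_\theta))\ \ge\ \lambda\,\big[u(x)-u(b_\theta)\big]\tag{1}$$
*for every state $\theta$ and every $x$ weakly between $a_\theta$ and $b_\theta$.*

*Proof.* Let $p:=\sup_{\mathcal A}b$ and $q:=\inf_{\mathcal B}b$. Property 2 says that $a\le q$ on $\mathcal A$ and $a\ge p$ on $\mathcal B$. Since $b<a\le q$ on $\mathcal A$, we have $p\le q$.

Let $\ell$ be the affine function that agrees with $\phi$ at $u(p)$ and $u(q)$; if these points coincide, take a supporting line of $\phi$ there. Let $\lambda$ be its slope, which is nonnegative if $\phi$ is increasing. The function $g:=\phi-\ell$ is concave, vanishes at $u(p)$ and $u(q)$, and is nonpositive outside the open interval between them. Inequality (1) says that $g(u(x))\ge g(u(b_\theta))$.

If $\theta\in\mathcal A$, then $b_\theta\le p$, so $g(u(b_\theta))\le 0=g(u(q))$. Also $b_\theta\le x\le q$, so concavity gives
$$g(u(x))\ \ge\ \min\{g(u(b_\theta)),\,g(u(q))\}\ =\ g(u(b_\theta)).$$
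If $\theta\in\mathcal B$, then $b_\theta\ge q$ and $p\le x\le b_\theta$, so the same display holds with $p$ in place of $q$. In any other state, $x=b_\theta$. ∎

*Proof of Theorem 3.1.*

**(2 ⟹ 1)** Put $x=a_\theta$ in (1), take expectations, and use $\lambda\ge0$.

**(2 ⟹ 4)** Suppose $\mathbb E_\mu a_\theta\ge\mathbb E_\mu b_\theta$. For $\tau\in[0,1]$, consider the action
$$c:=(1-\tau)\,a+\tau\min\{a,b\}.$$
Its mean is at least $\mathbb E_\mu b_\theta$ at $\tau=0$ and at most $\mathbb E_\mu b_\theta$ at $\tau=1$. Choose $\tau$ so that $c$ and $b$ have the same mean, taking $\tau=0$ if $a$ and $b$ already do. Let $\widetilde X:=X_c^\mu$. Since $c\le a$, $X_a^\mu$ FOSD $\widetilde X$. Since $c_\theta$ lies between $a_\theta$ and $b_\theta$, we may apply (1) with $u(v)=v$ and $x=c_\theta$. Taking expectations gives $\mathbb E_\mu\phi(c_\theta)\ge\mathbb E_\mu\phi(b_\theta)$ for every concave $\phi$, so $\widetilde X$ SOSD $X_b^\mu$.

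**(2 ⟹ 3)** Fix $\mu$, and suppose that $D(s)>0>D(t)$ for some $s<t$. Take the nondecreasing $u$ and concave $\phi$ given by
$$u(v):=D(t)\,\mathbf 1\{v\le s\}+D(s)\,\mathbf 1\{v>t\},\qquad \phi(y):=\min\{y,0\}.$$
With $x=a_\theta$, the expectation of (1) reads
$$D(t)D(s)\ \ge\ \lambda\,\big[D(t)D(s)-D(s)D(t)\big]=0,$$
a contradiction. So once $D$ is positive, it never turns negative.

To locate the crossing, let $K$ bound $|a|$ and $|b|$, so that $D=0$ outside $[-K,K)$. Set $\bar v:=\inf\big(\{v:D(v)>0\}\cup\{K\}\big)$. Then $D\le0$ below $\bar v$ and $D\ge 0$ above it, and $D(\bar v)\ge0$ by right-continuity.

The converses are two short checks on pairs of states, Lemmas A.1 and A.2 in Appendix A. ∎

### 3.1 Intuition

Property 2 describes a gap. In states where the actions disagree, $b$ never pays strictly between $p$ and $q$. Switching to $a$ moves the payoff toward the gap or into it, and never past its far end. After the chord is subtracted, both ends of the gap are worth zero, prizes inside are worth at least zero, and prizes outside are worth weakly less the farther out they lie. The switch therefore never hurts. What was subtracted is affine in $u$, so its contribution is settled by the DM's original preference.

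The chord can be the only line that works. With two states, take $a=(1,0)$, $b=(0,1)$, and $u(v)=v$, so that $p=0$ and $q=1$. At $x=a_\theta$, inequality (1) requires $\lambda\le\phi(1)-\phi(0)$ in the first state and the reverse in the second.

### 3.2 Signed-Ratio Monotonicity

For a utility $u$, dividing (1) by the utility difference gives, for $\theta\in\mathcal A$ and $\theta'\in\mathcal B$,
$$\frac{\phi(u(b_{\theta'}))-\phi(u(a_{\theta'}))}{u(b_{\theta'})-u(a_{\theta'})}\ \le\ \lambda\ \le\ \frac{\phi(u(a_\theta))-\phi(u(b_\theta))}{u(a_\theta)-u(b_\theta)}.$$
PW recognize the comparison of the outer terms as the signed-ratio condition of Quah and Strulovici (2012). One could prove 2 ⟹ 1 by checking that condition pair by pair and then invoking the aggregation theorem. Lemma 3.2 makes both steps unnecessary by exhibiting one number that separates all the pairs.

## 4 Discussion

Safety and single-crossing are statements about all beliefs, yet the inequality behind them mentions none. This is why the proof needs no topology on the states and no description of the set of beliefs that favor $a$. It also explains why Properties 1, 3, and 4 hold together. Property 2 depends only on the order of the prizes, so (1) is available for every nondecreasing $u$, and the three properties come from three choices of $u$.

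## Appendix A: Omitted Proofs

Fix $\theta\in\mathcal A$ and $\theta'\in\mathcal B$. For $w\in(0,1)$, let $\mu_w$ be the belief with weight $w$ on $\theta$ and $1-w$ on $\theta'$.

**Lemma A.1.** *Each of Properties 1 and 4 implies Property 2.*

*Proof.* Since $a-b$ has opposite signs at the two states, some $\mu_w$ gives $a$ and $b$ the same mean. Let $I$ be the closed interval with endpoints $b_\theta$ and $b_{\theta'}$. The function
$$\phi(v):=2v-\operatorname{dist}(v,I)$$
is concave and strictly increasing. So either Property 1, with $u(v)=v$, or Property 4 gives $\mathbb E_{\mu_w}\phi(a)\ge\mathbb E_{\mu_w}\phi(b)$. The means cancel, leaving
$$\mathbb E_{\mu_w}\operatorname{dist}(a,I)\ \le\ \mathbb E_{\mu_w}\operatorname{dist}(b,I)=0 .$$
Thus $a_\theta$ and $a_{\theta'}$ both lie in $I$. Because $a_\theta>b_\theta$, we must have $I=[b_\theta,b_{\theta'}]$. Hence $a_\theta\le b_{\theta'}$ and $b_\theta\le a_{\theta'}$. ∎

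**Lemma A.2.** *Property 3 implies Property 2.*

*Proof.* At the belief $\mu_w$,
$$D=(1-w)\,\mathbf 1_{[a_{\theta'},\,b_{\theta'})}-w\,\mathbf 1_{[b_\theta,\,a_\theta)},$$
and Property 3 forbids a positive value of $D$ followed by a negative one. If $a_{\theta'}<b_\theta$, then $w=2/3$ gives $D(a_{\theta'})>0>D(b_\theta)$. Hence $b_\theta\le a_{\theta'}<b_{\theta'}$. If $b_{\theta'}<a_\theta$, then $w=1/3$ gives $D(a_{\theta'})>0>D(b_{\theta'})$. Hence $a_\theta\le b_{\theta'}$. ∎
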